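# Detecting the Need for Memory via the Lambda Discrepancy with $O(\sqrt{n\log n})$ Random Memory States

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of detecting partial observability by comparing TD($\lambda$) value functions. The gap between two such functions, the $\lambda$-discrepancy, is known to be nonzero for almost all policies or zero for all of them. The second alternative includes environments that cannot be solved without memory. We prove a stronger dichotomy. In any POMDP with $n$ latent states, either almost every agent with $O(\sqrt{n\log n})$ memory states has nonzero discrepancy, or no agent with any finite memory does. We characterize the second case exactly and show that a memoryless policy is then optimal. The memory bound rests on an algebraic theorem: a nonzero noncommutative series with an $n$-dimensional linear representation cannot vanish on all matrices of a size that is $O(\sqrt{n\log n})$.

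## 1 Introduction

Temporal difference learning (Sutton, 1988) treats observations as though they were Markov states, and Monte Carlo estimation does not. The paper *Resolving Partial Observability in Decision Processes via the Lambda Discrepancy* (henceforth [LD]) turns this contrast into a test. Its Theorem 1 says that, for a fixed POMDP and fixed $\lambda,\lambda'$, the two TD fixed points either differ for almost all policies or agree for all policies.

That theorem leaves open what an agent may conclude when the fixed points agree. Allen et al. (2024) exhibit a Parity Check environment that requires memory but has zero discrepancy under every memoryless policy. They observe that a random one-bit memory exposes it, and suggest random memory as a general remedy.

We ask how much random memory this remedy needs. With $n$ latent states, the shortest history that reveals a problem can have length proportional to $n$. A memory that spells out this history needs proportionally many states. We show that roughly the square root is enough.

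Our contributions are the following:

1. We prove that a random agent with $O(\sqrt{n\log n})$ memory states has nonzero $\lambda$-discrepancy whenever any finite-memory agent does. The bound does not depend on the discount or on the numbers of observations and actions.
2. We characterize the remaining environments, and show that memory cannot improve return in them.
3. We prove the algebraic theorem behind the bound. It implies that polynomial identities of $k\times k$ matrices require algebraic branching programs with $\Omega(k^2/\log k)$ nodes. The published bounds that we know for general programs are linear in $k$.

## 2 Background

A POMDP has finite sets $S,A,\Omega$ of states, actions and observations. It has transition matrices $T_a$, reward vectors $R_a$, observation probabilities $\Phi(\omega|s)$, a start distribution $p_0$, and a discount $0<\gamma<1$. Distributions are row vectors and values are column vectors. We discard observations that can never occur. A *history* records observations and actions, so it includes rewards only if the observations report them.

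Let $\Phi_\omega$ be the diagonal matrix with entries $\Phi(\omega|s)$, and put $\varphi_\omega(b)=b\Phi_\omega\mathbf 1$. A *letter* is a pair $\sigma=(\omega,a)$, with matrix $P_\sigma=\Phi_\omega T_a$. For a word $w$, let $P_w$ be the product of the matrices of its letters, so that $p_0P_w$ is the unnormalized belief after $w$. Define

$$\mathcal B=\operatorname{span}\{p_0P_w\},\qquad \mathcal B^+=\operatorname{span}\{p_0P_w:|w|\ge1\},\qquad \mathcal T=\operatorname{span}\{P_w\mathbf 1,\ P_w\Phi_\omega R_a\}.$$

The *rank* $r$ of the POMDP is the rank of the pairing $\mathcal B\times\mathcal T\to\mathbb R$. It is the predictive-state dimension of Littman et al. (2001), with rewards included among the predictions. Always $r\le|S|$.

An *agent* $\theta=(\nu,\pi,\mu)$ with finite memory set $M$ consists of an initial distribution $\nu(m)$, a policy $\pi(a|m,\omega)$, and a memory function $\mu(m'|m,\omega,a)$. Agents with $k$ memory states form a product of simplices $\Theta_k$, and "almost all" refers to its Lebesgue measure. In particular, $\nu$ is sampled together with $\pi$ and $\mu$. An agent is *interior* if all of its probabilities are positive.

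## 3 A Test for Partial Observability with Small Memory

### 3.1 Value Function Estimation with Memory

Let $x_m(s)=\sum_t\gamma^t\Pr(s_t=s,\,m_t=m)$ be the discounted occupancy of memory state $m$. It lies in $\mathcal B$. Given a table $Q$ on $M\times\Omega\times A$, the expected $\lambda$-returns from each latent state are the vectors $u^\lambda_{m\omega a}$ determined by

$$\begin{aligned}
u^\lambda_{m\omega a}&=R_a+\gamma T_a\sum_{m'}\mu(m'|m,\omega,a)\,y^\lambda_{m'},\\
y^\lambda_m&=\sum_{\omega,a}\pi(a|m,\omega)\,\Phi_\omega\big[(1-\lambda)Q(m,\omega,a)\mathbf 1+\lambda u^\lambda_{m\omega a}\big].
\end{aligned}\tag{1}$$

The TD($\lambda$) fixed-point equations are

$$x_m\Phi_\omega u^\lambda_{m\omega a}=\varphi_\omega(x_m)\,Q(m,\omega,a).\tag{2}$$

With one memory state, these give Equation 4 of [LD].

Call $(m,\omega,a)$ *active* if $\varphi_\omega(x_m)\pi(a|m,\omega)>0$. The equations at active triples involve only active entries of $Q$. They describe the fixed point of a sup-norm contraction with modulus at most $\gamma$, so they have a unique solution $Q^\lambda_\theta$. For an interior agent every triple is active.

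### 3.2 $\lambda$-Discrepancy of a Random Agent

**Definition 1** (after [LD]). *The $\lambda$-discrepancy of an agent is $\Delta Q_\theta^{\lambda,\lambda'}=\|Q^\lambda_\theta-Q^{\lambda'}_\theta\|$, for any norm on the active triples.*

**Theorem 1.** *There is an explicit function $\kappa(r)=O(\sqrt{r\log r})$ with the following property. For any POMDP of rank $r$, any $k\ge2\kappa(r)+5$, and any distinct $\lambda,\lambda'\in[0,1]$, exactly one of these holds:*

1. *$\Delta Q_\theta^{\lambda,\lambda'}\neq0$ for almost all $\theta\in\Theta_k$.*
2. *$\Delta Q_\theta^{\lambda_1,\lambda_2}=0$ for every agent $\theta$ of every finite memory size and all $\lambda_1,\lambda_2\in[0,1]$.*

*Case 2 holds if and only if conditions (C1) and (C2) of Section 3.3 hold. In that case, a deterministic memoryless policy is optimal among all history-dependent policies.*

*Proof sketch:* If case 1 fails, the analyticity argument of [LD] makes the discrepancy vanish on all of $\Theta_k$. We then attach rarely used groups of memory states to an agent, and each group tests a weighted sum over histories. Theorem 2 below shows that $\kappa(r)$ states suffice for these sums to detect any single history. The full proof is in Appendix B.

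Thus every environment in which memory improves return, including Parity Check, is detected by one random agent with probability one.

### 3.3 When Does Every Memory Have Zero Discrepancy?

Let $v^\circ\in\mathbb R^S$ be the value of acting uniformly at random. A *plan* $\tau$ is a possibly randomized rule for the current action and all later ones. It may use only the actions and observations that follow the current observation. Let $g_\tau\in\mathbb R^S$ be its expected return.

Call two observations *equivalent* if their functionals $\varphi_\omega$ are proportional on $\mathcal B$, meaning that their relative odds never depend on the past. For an equivalence class $C$, put

$$\varphi_C=\sum_{\omega\in C}\varphi_\omega,\qquad \ell_C(b)=\sum_{\omega\in C}b\Phi_\omega v^\circ.$$

The two conditions are:

**(C1)** For every $\omega$ and $\tau$ there is a number $c(\omega,\tau)$ such that $b\Phi_\omega(g_\tau-v^\circ)=c(\omega,\tau)\varphi_\omega(b)$ for all $b\in\mathcal B$.

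**(C2)** For every class $C$, the functional $\ell_C$ is a multiple of $\varphi_C$ on $\mathcal B$.

Condition (C1) says that the advantage of one plan over another depends on the history only through the current observation. Condition (C2) says that, given only the class of the current observation, the past does not affect the expected value of the uniform policy.

**Lemma 1.** *Conditions (C1) and (C2) imply case 2 of Theorem 1. Condition (C1) implies that a deterministic memoryless policy is optimal.*

*Proof:* See Appendix C.

**Lemma 2.** *Let $k\ge2\kappa(r)+5$ and $\lambda\ne\lambda'$. If $\Delta Q_\theta^{\lambda,\lambda'}$ vanishes on a subset of $\Theta_k$ of positive measure, then (C1) and (C2) hold.*

*Proof:* See Appendix D.

These conditions are weaker than the Markov property. For example, take one action, independent uniform observations $\omega_t\in\{\pm1\}$, and reward $\omega_{t-1}\omega_t$. The two observations form one class, over which the value averages to zero. Both conditions hold, although the reward depends on the past.

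## 4 Testing All Histories with Few Memory States

### 4.1 Matrix Identities

A memory function assigns a matrix $X_\sigma$ to each letter, and it weights a history $w$ by an entry of the product $X_w$. We need to rule out that the weighted histories cancel for every choice of small matrices.

Write $\mathfrak p(j)$ for the $j$th prime, and define

$$\kappa(n)=\min_{H\in\{1,2,4,8,\dots\}}\Big(\mathfrak p(12H)+2H\Big\lceil\frac{n+1}{H^2}\Big\rceil+1\Big).\tag{3}$$

Choosing $H$ of order $\sqrt{n/\log n}$ and using Chebyshev's bound $\mathfrak p(j)=O(j\log j)$ gives $\kappa(n)=O(\sqrt{n\log n})$.

**Theorem 2.** *Let $P_1,\dots,P_N$ be arbitrary complex $n\times n$ matrices, $\alpha$ a row vector, and $\beta$ a column vector. Let $k\ge\kappa(n)$. If*

$$F(X)=\sum_w(\alpha P_w\beta)\,X_w$$

*vanishes for all tuples $X$ of $k\times k$ matrices near zero, then $\alpha P_w\beta=0$ for every word $w$.*

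*Proof sketch:* A counterexample gives a linear matrix pencil with unexpectedly low rank on $k\times k$ matrices. Lowering the matrix size step by step produces a chain of subspaces. Two members of the chain enclose a much smaller pencil with the same flaw. To repeat this, we need the subspaces to be independent of the substituted matrices. An uncertainty principle proves this at prime matrix sizes. The full proof is in Appendix E.

A noncommutative branching program with $n$ nodes has an $n$-dimensional linear representation. Theorem 2 therefore gives the $\Omega(k^2/\log k)$ bound stated in the introduction, over $\mathbb C$.

### 4.2 Probes

Put $\kappa=\kappa(r)$. Let $\mathcal X$ be the set of families $X=(X_\sigma)$ of $\kappa\times\kappa$ matrices with entries in $(0,1/(2\kappa))$.

A *probe* consists of memory states $1,\dots,\kappa$, which act uniformly, and an exit state $*$. After letter $\sigma$, state $i$ moves to $j$ with probability $X_\sigma(i,j)$ and to $*$ with probability $X_\sigma(i,1)$. Otherwise it leaves the probe permanently. The exit state always leaves permanently. Define

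$$\Gamma(X)=\sum_w(\gamma/|A|)^{|w|}\,X_w(1,1)\,P_w.$$

If states $1$ and $*$ each have initial probability $\varepsilon$, and there is no other way into the probe, then

$$x_*=\varepsilon\,p_0\Gamma(X).\tag{4}$$

**Lemma 3.** *Let $\alpha\in\mathcal B$ and $\beta\in\mathcal T$. If $\alpha\Gamma(X)\beta=0$ on a nonempty open subset of $\mathcal X$, then $\alpha P_w\beta=0$ for all $w$.*

*Proof:* The matrices $P_\sigma$ act on the $r$-dimensional space $\mathcal B/(\mathcal B\cap\mathcal T^\perp)$. So the series $F$ with coefficients $\alpha P_w\beta$ has a representation of dimension $r$. We have $\alpha\Gamma(X)\beta=F(\gamma X/|A|)_{11}$, which is a rational function of $X$. Hence $F_{11}$ vanishes identically. Simultaneously conjugating the $X_\sigma$ gives $uF(X)v=0$ whenever $uv=1$. Thus $F$ vanishes on $\kappa\times\kappa$ matrices, and Theorem 2 applies. ∎

## 5 Related Work

The $\lambda$-discrepancy and the analyticity argument are due to [LD]. The closest earlier work is its published development by Allen et al. (2024), who proposed random memory and tested it on Parity Check, without a general guarantee. Koepernik et al. (2025) address the same blind spot by using general value functions. We keep the environment's own reward and discount. Probes are related to the tests of predictive state representations (Littman et al., 2001), and our proof uses the performance difference identity of Kakade and Langford (2002).

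Identity testing by matrix substitution was studied by Bogdanov and Wee (2005). Their matrix size is linear in the degree, following Amitsur and Levitzki (1950). They conjectured that matrix identities need exponentially large branching programs. Logarithmic matrix size is known for sparse polynomials (Arvind et al., 2019), and polylogarithmic size for constant-depth homogeneous circuits (Lakhani and Saxena). Derksen and Makam (2017) proved a linear bound for general pencils. Recent work constructs explicit substitutions of polynomial dimension (OpenAI, 2026; Lu, 2026), whereas we minimize the dimension of a generic substitution.

Appendix E builds on several known ideas. Divisibility of generic ranks goes back to Amitsur's generic division algebras and is the regularity lemma of Ivanyos et al. (2017). Subspace certificates for the rank of a pencil appear in Fortin and Reutenauer (2004). We use Tao's (2005) uncertainty principle, whose extension to product groups is treated by Meshulam (2006), and a theorem of Lawrence et al. (2005) on Gabor systems.

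## 6 Conclusion

A random agent with $O(\sqrt{r\log r})$ memory states detects everything that the $\lambda$-discrepancy can detect with any finite memory. This includes every environment in which memory improves return.

The guarantee concerns exact fixed points and gives no lower bound on the size of the discrepancy. We have not optimized constants, and we do not claim that the exponent is optimal. The Bogdanov–Wee conjecture, which we do not settle, would give $O(\log r)$ memory states through the same reduction.

## A Comparing TD($\lambda$) Fixed Points

Fix $\lambda\ne\lambda'$. Call an agent *consistent* if a single table $Q$, bounded in absolute value by $\max|R|/(1-\gamma)$, solves (2) at all triples for both parameters. A consistent agent has zero discrepancy.

**Lemma 4.** *If the discrepancy vanishes on a subset of $\Theta_k$ of positive measure, then every agent with at most $k$ memory states is consistent.*

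*Proof:* By Cramer's rule, $Q^\lambda_\theta-Q^{\lambda'}_\theta$ is a rational function of $\theta$ on the interior of $\Theta_k$. It vanishes on a set of positive measure, so it vanishes identically. The TD update preserves the stated bound on $Q$, so all interior agents are consistent.

Both sides of (2) are continuous in $(\theta,Q)$, including at the boundary of $\Theta_k$. Taking convergent subsequences of tables shows that boundary agents are consistent too. Smaller agents embed in $\Theta_k$ by adding states that are never entered. ∎

For $\lambda=1$, the vectors in (1) do not depend on $Q$. Write them as $q_{m\omega a}$ and $v_m$, and define the residual of a table $Q$ by

$$e_m=\sum_{\omega,a}\pi(a|m,\omega)\,\Phi_\omega\big(q_{m\omega a}-Q(m,\omega,a)\mathbf 1\big).$$

Let $\mathcal N$ be the space of families $z=(z_m)$ with $bz_m=0$ for all $m$ and all $b\in\mathcal B^+$.

**Lemma 5.** *For any agent and table $Q$, we have $y^\lambda-y^{\lambda'}\in\mathcal N$ if and only if $e\in\mathcal N$. If $e\in\mathcal N$ and $Q$ solves (2) for one parameter in $[0,1]$, then it solves (2) for all of them.*

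*Proof:* Define the stochastic operator

$$(\mathcal Pz)_m=\sum_{\omega,a,m'}\pi(a|m,\omega)\,\mu(m'|m,\omega,a)\,P_{\omega a}z_{m'}.$$

Equation (1) gives $v-y^\lambda=(1-\lambda)e+\gamma\lambda\mathcal P(v-y^\lambda)$. Therefore

$$\begin{aligned}
v-y^\lambda&=(1-\lambda)(I-\gamma\lambda\mathcal P)^{-1}e,\\
y^\lambda-y^{\lambda'}&=(\lambda-\lambda')(I-\gamma\mathcal P)(I-\gamma\lambda\mathcal P)^{-1}(I-\gamma\lambda'\mathcal P)^{-1}e.
\end{aligned}$$

Since $\mathcal P\mathcal N\subseteq\mathcal N$, each of these invertible factors maps $\mathcal N$ onto itself. This proves the equivalence.

If $e\in\mathcal N$, then $v-y^{\lambda_1}\in\mathcal N$ for every $\lambda_1$. As $x_mP_{\omega a}\in\mathcal B^+$, the left side of (2) then equals $x_m\Phi_\omega q_{m\omega a}$ for every parameter. ∎

Equation (1) also shows that $y^\lambda_m\in\mathcal T$. Finally, put $g_{m\omega}=\sum_a\pi(a|m,\omega)q_{m\omega a}$ and

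$$E_\omega(b,x;g)=b\Phi_\omega g-\varphi_\omega(b)\,\frac{x\Phi_\omega g}{\varphi_\omega(x)}.$$

For an interior agent and its Monte Carlo table $Q=Q^1_\theta$,

$$b\,e_m=\sum_\omega E_\omega(b,x_m;g_{m\omega}).\tag{5}$$

For $b,x\in\mathcal B$ with all $\varphi_\omega(x)>0$, grouping equivalent observations gives

$$\sum_\omega E_\omega(b,x;v^\circ)=\sum_C\Big(\ell_C(b)-\varphi_C(b)\frac{\ell_C(x)}{\varphi_C(x)}\Big).\tag{6}$$

## B Proof of Theorem 1 (Almost All Small Agents)

The two cases exclude each other. If case 1 fails, Lemma 2 gives (C1) and (C2), and Lemma 1 then gives case 2. If case 2 holds, then case 1 fails, so (C1) and (C2) hold. The converse and the optimality statement are in Lemma 1. ∎

## C Proof of Lemma 1 (Sufficiency)

Take an interior agent of any size, with its Monte Carlo table. Each $g_{m\omega}$ is the return of a plan, so (C1) gives $E_\omega(b,x_m;g_{m\omega}-v^\circ)=0$ for $b\in\mathcal B$. By (5), (6) and (C2), it follows that $be_m=0$. Lemma 5 shows that this table is the fixed point for every parameter. Lemma 4 extends zero discrepancy to boundary agents.

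Now take a history of positive probability that ends in $\omega$. By (C1), the optimal value of action $a$ after this history is the value of the uniform policy plus

$$\sup\{c(\omega,\tau):\tau\text{ starts with }a\}.$$

A maximizing action can therefore be chosen as a function of $\omega$ alone. The resulting policy is greedy for the optimal action values of the discounted MDP whose states are histories. Hence it is optimal (Puterman, 1994, Chapter 6). ∎

## D Proof of Lemma 2 (Necessity)

By Lemma 4, all agents with at most $2\kappa+5$ states are consistent.

### D.1 An Identity for Smaller Agents

We claim that

$$\sum_\omega E_\omega(b,x_m;g_{m\omega})=0\qquad\text{for all }b\in\mathcal B,\tag{7}$$

for every agent with at most $\kappa+4$ states and every state $m$ with all $\varphi_\omega(x_m)>0$. By continuity, it suffices to treat an interior agent $\theta$. Let $Q$ be its common fixed point.

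Fix $m$ and $X\in\mathcal X$. Add a probe as in (4), scale $\nu$ by $1-2\varepsilon$, and send everything that leaves the probe to $m$. The enlarged agent has at most $2\kappa+5$ states, so it has a common bounded table $Q_\varepsilon$. Subtracting its two equations at $(*,\omega,a)$ and dividing by $\gamma\varepsilon$ gives

$$p_0\Gamma(X)P_{\omega a}\big(y^\lambda_m-y^{\lambda'}_m\big)=0.$$

The original states never enter the probe, so the vectors $y_m$ here depend only on the restriction of $Q_\varepsilon$ to those states. As $\varepsilon\to0$, every limit point of this restriction solves (2) for $\theta$, and so equals $Q$. The displayed identity therefore holds for $Q$, for all $X$ and $m$.

Lemma 3 gives $y^\lambda-y^{\lambda'}\in\mathcal N$. By Lemma 5, $e\in\mathcal N$ and $Q=Q^1_\theta$. Equation (5) now proves (7) for $b\in\mathcal B^+$. It holds trivially for $b=x_m$. Since $x_m\in\nu(m)p_0+\mathcal B^+$ and $\nu(m)>0$, it holds on $\mathcal B$.

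### D.2 Condition (C1)

Consider an agent with states $0$ and $m$ and an absorbing sink, all acting uniformly. It starts in $0$ or $m$ with probability $1/2$ each. State $0$ moves to $0$ or $m$ with probability $1/2$ each, and $m$ moves to the sink. Then $g_{m\omega}=v^\circ$ for all $\omega$, and

$$x_m=x^\circ:=\tfrac12\sum_w\big(\gamma/(2|A|)\big)^{|w|}p_0P_w.$$

All $\varphi_\omega(x^\circ)$ are positive. Put $q^\circ_a=R_a+\gamma T_av^\circ$ and $G_{\omega a}=\Phi_\omega(q_a^\circ-v^\circ)$. Since $v^\circ$ is the average of the $q^\circ_a$, both $G_{\omega a}$ and $\Phi_\omega v^\circ$ lie in $\mathcal T$.

Fix $(\omega,a)$. We modify what state $m$ does on seeing $\omega$ in two ways, neither of which changes $x_m$.

- It plays $a$ and moves to the sink. Then $g_{m\omega}=q^\circ_a$.
- It plays $a$ and enters a probe at $1$ or $*$, with probability $1/2$ each. The probe empties into the sink. State $*$ acts uniformly, except that it plays $a'$ on seeing $\omega'$. The value of $*$ is then $v^\circ+G_{\omega'a'}$, and summing over the paths to $*$ gives $g_{m\omega}=q^\circ_a+\frac\gamma2T_a\Gamma(X)G_{\omega'a'}$.

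These agents have at most $\kappa+4$ states. Take $b\in\mathcal B$ with $\varphi_\omega(b)=0$. Comparing (7) across the three agents gives

$$bG_{\omega a}=0,\qquad bP_{\omega a}\Gamma(X)G_{\omega'a'}=0.$$

By Lemma 3, $bP_{\omega a}P_wG_\sigma=0$ for all $a$, $w$ and $\sigma$.

For a plan $\tau$, telescoping $v^\circ$ along a trajectory gives the performance difference identity

$$\Phi_\omega(g_\tau-v^\circ)=\sum_{w\sigma}\gamma^{|w|}\,\tau(w\sigma)\,P_wG_\sigma.$$

The sum runs over nonempty words $w\sigma$ whose first observation is $\omega$, and $\tau(w\sigma)$ is the product of the plan's action probabilities. Every term is annihilated by $b$. So the functional $b\mapsto b\Phi_\omega(g_\tau-v^\circ)$ vanishes on $\mathcal B\cap\ker\varphi_\omega$, which is (C1).

### D.3 Condition (C2)

Return to the agent that always acts uniformly. Add a probe that empties into the sink and has $m$ as its exit state. Give states $1$, $0$ and $m$ the initial probabilities $\varepsilon$, $\varepsilon'$ and $\varepsilon+\varepsilon'=1/2$. This agent has $\kappa+3$ states. Its occupancy $x_m$ is proportional to $x'+sx^\circ$, where $x'=p_0\Gamma(X)$ and $s=2\varepsilon'/\varepsilon$ can be any positive number.

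Put $\psi_C=\varphi_C/\varphi_C(x^\circ)$ and $\tilde\ell_C=\ell_C-\ell_C(x^\circ)\psi_C$. Equations (6) and (7), with $b=x^\circ$, give

$$\sum_C\frac{\tilde\ell_C(x')}{s+\psi_C(x')}=0\qquad\text{for all }s>0.$$

The $\psi_C$ are distinct functionals on $\mathcal B$. By Lemma 3, the numbers $\psi_C(x')$ are therefore distinct for a dense open set of $X$. For these $X$, uniqueness of partial fractions gives $\tilde\ell_C(x')=0$. Applying Lemma 3 again gives $\tilde\ell_C=0$ on $\mathcal B$, which is (C2). ∎

## E Proof of Theorem 2 (Matrix Identities)

Notation in this appendix is local, and letters range over $1,\dots,N$.

For $k\ge1$, let $\mathbb G=(\mathbb Z/k)^2$. For $g\in\mathbb G$, let $W_g$ be the product of the $g_1$th power of $\operatorname{diag}(e^{2\pi ij/k})_j$ and the $g_2$th power of the cyclic shift. These matrices form a basis of $M_k(\mathbb C)$, and $W_gW_h$ is a root of unity times $W_{g+h}$. We use two published results, both for prime $k=p$.

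- **Tao (2005).** A nonzero function $f:\mathbb Z/p\to\mathbb C$ satisfies $|\operatorname{supp}f|+|\operatorname{supp}\hat f|\ge p+1$.
- **Lawrence, Pfander and Walnut (2005).** There is $\eta\in\mathbb C^p$ such that any $p$ of the $p^2$ vectors $W_g\eta$ are linearly independent.

### E.1 Generic Matrices

Take independent indeterminates $y_{\sigma,g}$ and put $Y_\sigma=\sum_gy_{\sigma,g}W_g$. These are generic $k\times k$ matrices. Giving $y_{\sigma,g}$ degree $g$ grades the field $K=\mathbb C(y)$ as $\bigoplus_gK_g$. Define

$$Z=K_0,\qquad\mathcal D=\bigoplus_gK_gW_g\subseteq M_k(K).$$

Then $\mathcal D$ is a $Z$-algebra containing the $Y_\sigma$. For any fixed $\sigma$, the elements $y_{\sigma,g}W_g$ form both a $Z$-basis of $\mathcal D$ and a $K$-basis of $M_k(K)$.

Order monomials lexicographically. A nonzero element of $\mathcal D$ becomes polynomial after multiplication by a suitable nonzero element of $Z$. Its leading coefficient is then a nonzero multiple of some $W_g$, so its determinant is nonzero. Thus $\mathcal D$ is a finite-dimensional domain over $Z$, and hence a division ring. By row and column reduction, a matrix of rank $t$ over $\mathcal D$ has rank $kt$ over $K$.

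**Lemma 6.** *Let $k=p$ be prime. Suppose the $Z$-linear map $O(\delta)=\sum_{i=1}^na_i\delta b_i$ on $\mathcal D$, with $a_i,b_i\in\mathcal D$, is nonzero and has rank at most $e\le p$. Then $n\ge(p+1-e)^2$.*

*Proof:* Extend $O$ to $M_p(K)$, which preserves its rank, and write

$$O(\delta)=\sum_{g,h}c_{g,h}W_g\delta W_h,\qquad c_{g,h}\in K_{g+h}.$$

The matrix $(c_{g,h})$ has rank at most $n$. After scaling by an element of $Z$, its entries are polynomials. Let $y^\nu$ be the largest monomial among them, and let $t\in\mathbb G$ be its degree. The coefficient of $y^\nu$ in $O$ has the form

$$O_0(\delta)=\sum_gc(g)\,W_g\delta W_g^{-1}W_t$$

for a nonzero function $c:\mathbb G\to\mathbb C$.

Taking the coefficient of the largest monomial cannot increase the rank of a polynomial matrix. Indeed, a $j\times j$ minor of the coefficient matrix is the coefficient of $y^{j\nu}$ in the original minor. Applying this to $(c_{g,h})$ and to $O$ gives $|\operatorname{supp}c|\le n$ and $\operatorname{rank}O_0\le e$.

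We have $O_0(W_u)=\hat c(u)W_uW_t$, where $\hat c$ is the Fourier transform on $\mathbb G$ up to a relabeling of frequencies. So $|\operatorname{supp}\hat c|\le e$.

Invert this transform one coordinate at a time. Applying Tao's inequality to a nonzero row shows that, after the rows are transformed, at least $p+1-e$ columns are nonzero. Each has at most $e$ nonzero entries, so it has at least $p+1-e$ after the columns are transformed. Hence $|\operatorname{supp}c|\ge(p+1-e)^2$. ∎

**Lemma 7.** *Let $k=p$ be prime, and let $d_1,\dots,d_e\in\mathcal D^{c\times N}$ be independent over $Z$, with $e\le p$. Over some extension field of $K$, there is a vector $b$ of length $Np$ such that $d_1b,\dots,d_eb$ are independent.*

*Proof:* Form a matrix $M$ with $e$ rows, whose entry in row $i$ and column $(j,\sigma,g)$ is the coefficient of $W_g$ in $(d_i)_{j\sigma}$. Adjoin indeterminates $t_j,s_\sigma$ and multiply that column by $t_js_\sigma$. The resulting matrix $\tilde M$ is a rank-$e$ matrix over $Z$ with its columns scaled by $y_{1,g}t_js_\sigma$.

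Choose a set $J$ of $e$ columns whose minor has the largest leading monomial, and put $M'=\tilde M_J^{-1}\tilde M$. By Cramer's rule, each nonzero entry of $M'$ has leading monomial at most $1$. The entry in row $(j',\sigma',g')\in J$ and column $(j,\sigma,g)$ lies in

$$K_{g-g'}\cdot\frac{t_js_\sigma}{t_{j'}s_{\sigma'}}.$$

Its leading monomial can therefore equal $1$ only when the two indices agree. Rational functions with leading monomial at most $1$, together with zero, form a valuation ring with residue field $\mathbb C$. The residue of $M'$ is the identity on $J$ and zero elsewhere.

Choose shifts $h_\sigma\in\mathbb G$ so that $(\sigma,g)\mapsto g+h_\sigma$ is injective on the pairs occurring in $J$. They can be chosen successively, since each choice must avoid at most $e^2/4<p^2$ values. Put $\eta_\sigma=W_{h_\sigma}\eta$. By the Lawrence–Pfander–Walnut theorem, the vectors $\mathbf e_j\otimes W_g\eta_\sigma$ with $(j,\sigma,g)\in J$ are independent.

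These are the residues of the $e$ vectors

$$\sum_{j,\sigma,g}M'_{i,(j,\sigma,g)}\;\mathbf e_j\otimes W_g\eta_\sigma,$$

which are therefore independent too. They are linear combinations of the $e$ vectors $(\operatorname{diag}(t)\otimes I)\,d_ib$, where $b=(s_\sigma\eta_\sigma)_\sigma$. So the $d_ib$ are independent. ∎

### E.2 Pencils

A *pencil* $L$ is a tuple of linear maps $L_0,\dots,L_N:E\to V$ between finite-dimensional complex spaces. Its *size* is $\dim V$. Put

$$L(X)=L_0\otimes I+\sum_\sigma L_\sigma\otimes X_\sigma.$$

At *level* $k$, we use the following terms.

- The rank $\operatorname{rk}_kL$ is the rank of $L(Y)$ over $\mathcal D$. Thus $k\operatorname{rk}_kL$ is the largest rank of $L(X)$ for $k\times k$ matrices over any field containing $\mathbb C$.
- The corank is $\operatorname{cor}_kL=\dim V-\operatorname{rk}_kL$.
- The *excess* is $\operatorname{rk}_kL-\operatorname{rank}L_0$, which is nonnegative.
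- A vector $v\in V$ is *covered* if $v\otimes1$ lies in the image of $L(Y):E\otimes\mathcal D\to V\otimes\mathcal D$.

For a subspace $U\subseteq V$, let $E(U)=\{u:L_0u,\dots,L_Nu\in U\}$. Let $L/U$ be the induced pencil $E/E(U)\to V/U$, and define

$$\chi_L(U)=\dim V/U-\dim E/E(U).$$

At every level,

$$\operatorname{cor}_kL\ge\operatorname{cor}_k(L/U)\ge\chi_L(U).\tag{8}$$

The first inequality is an equality exactly when all of $U$ is covered. Call $L$ *deficient at level $k$* if $\operatorname{cor}_kL>\chi_L(U)$ for every $U$.

Let $\rho$ and $\rho'$ be the excesses at levels $k$ and $k+1$. Substituting $Y\oplus0$ gives $k\rho\le(k+1)\rho'$. Since both are integers,

$$\rho'<k\quad\Longrightarrow\quad\rho\le\rho'.\tag{9}$$

**Lemma 8.** *Let $L$ have size $n$ and the same excess $\rho$ at levels $k$ and $k+1$. Suppose that $\rho=0$, or that $k$ is a prime with $k\ge\rho+\sqrt n$. Then*

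$$E^\flat=\{u\in\ker L_0:\ L_1u,\dots,L_Nu\text{ are covered at level }k\}$$

*has codimension at most $\operatorname{rk}_kL$ in $E$.*

*Proof:* We must show that $E^\flat$ has codimension at most $\rho$ in $\ker L_0$. Choose a matrix $\Lambda\in\mathcal D^{c\times n}$ whose kernel is the image of $L(Y)$. Comparing ranks shows that this remains true when both are viewed as matrices over $K$. For $u\in Z\otimes\ker L_0$, put

$$\Psi(u)=(\Lambda L_1u,\dots,\Lambda L_Nu)\in\mathcal D^{c\times N}.$$

The space $E^\flat$ consists of the complex vectors in $\ker\Psi$.

*Bounding the rank of $\Psi$.* Take any column $b=(b_\sigma)_\sigma$ over an extension of $K$, and substitute

$$X_\sigma=\begin{pmatrix}Y_\sigma&b_\sigma\\0&0\end{pmatrix},\qquad\text{so that}\qquad L(X)=\begin{pmatrix}L(Y)&\sum_\sigma L_\sigma\otimes b_\sigma\\0&L_0\end{pmatrix}.$$

The rank of $L(X)$ is $k\operatorname{rk}_kL+\operatorname{rank}L_0$ plus the rank of $u\mapsto\Psi(u)b$ on $\ker L_0$. It is at most $(k+1)\operatorname{rk}_{k+1}L=(k+1)\operatorname{rk}_kL$. Hence $u\mapsto\Psi(u)b$ has rank at most $\rho$ for every $b$.

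If $\rho=0$, then $\Psi=0$ and we are done. Otherwise $k$ is a prime larger than $\rho$. Lemma 7 then rules out $\rho+1$ independent values of $\Psi$, so $\Psi$ has $Z$-rank at most $\rho$.

*Showing that $\ker\Psi$ has a complex basis.* Let $u\in\ker\Psi$, and fix a letter $\sigma$. Then $L_\sigma u=L(Y)z$ for some $z\in E\otimes\mathcal D$. The derivation $\partial_{\tau,g}=y_{\tau,g}\,\partial/\partial y_{\tau,g}$ preserves $Z$ and $\mathcal D$. Apply it to this equation, and multiply on the left by a row $\xi$ of $\Lambda$. Since $\xi L(Y)=0$, we obtain

$$\xi L_\sigma(\partial_{\tau,g}u)=O(y_{\tau,g}W_g),\qquad\text{where}\quad O(\delta)=\sum_{i=1}^n\xi_i\,\delta\,(L_\tau z)_i.$$

For fixed $\tau$, the arguments $y_{\tau,g}W_g$ form a $Z$-basis of $\mathcal D$. The left side is a fixed entry of $\Psi(\partial_{\tau,g}u)$, so its values lie in a $Z$-space of dimension at most $\rho$. Thus $O$ has rank at most $\rho$. Since $n<(k+1-\rho)^2$, Lemma 6 forces $O=0$.

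This holds for all $\sigma$, $\tau$ and $\xi$, so $\ker\Psi$ is closed under every $\partial_{\tau,g}$. Take its reduced echelon basis. The derivative of a basis vector lies in $\ker\Psi$ and vanishes in every pivot position, so it is zero. The basis therefore has complex entries. Hence $E^\flat$ has codimension $\operatorname{rank}_Z\Psi\le\rho$ in $\ker L_0$. ∎

### E.3 Shrinking a Deficient Pencil

**Lemma 9.** *Let $q,H$ be positive integers. Let $L$ have size $n\le qH^2$ and be deficient at level $k_0$, with excess $\rho$. Let $k_0>k_1>\dots>k_T>\rho$, where $T\ge\rho+2qH$. Suppose that $\rho=0$, or that $k_1,\dots,k_T$ are primes no smaller than $\rho+\sqrt n$.*

*Then some pencil of size at most $H^2$ is deficient at some level $k_i$, with an excess $\rho'$ satisfying*

$$\rho'\le\rho+H,\qquad i+\rho'\le\rho+(2q+1)H.$$

*Proof:* Put $U_{-1}=0$. For $j=0,\dots,T$, define $U_j\supseteq U_{j-1}$ by letting $U_j/U_{j-1}$ be the space of covered vectors of $L/U_{j-1}$ at level $k_j$. At that level, $L/U_j$ has no nonzero covered vector, and it has the same corank as $L/U_{j-1}$.

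Let $c_j$ and $\rho_j$ be the corank and excess of $L/U_j$ at level $k_j$. Its nullity there is

$$d_j=c_j-\chi_L(U_j).$$

We have $\rho_j=\dim V/(U_j+L_0E)-c_j$, and the first term is nonincreasing in $j$. Induction using (9) therefore gives

$$c_0\le c_1\le\dots\le c_T,\qquad c_j-c_0\le\rho-\rho_j.\tag{10}$$

Since $c_0=\operatorname{cor}_{k_0}L$ and $L$ is deficient, every $d_j\ge1$.

Call $j\ge1$ *flat* if $c_j=c_{j-1}$. By (10), at most $\rho$ steps are not flat. At a flat step, (9) shows that $L/U_{j-1}$ has equal ranks at levels $k_j$ and $k_j+1$, so Lemma 8 applies to it. The preimage in $E$ of its space $E^\flat$ is contained in $E(U_j)$. Hence $\dim E/E(U_j)\le\dim V/U_{j-1}-c_j$, which rearranges to

$$1\le d_j\le\dim U_j/U_{j-1}\qquad\text{for flat }j.\tag{11}$$

Split the first $2qH$ flat steps into $q$ consecutive groups of $2H$. For some group, $\dim U_j$ grows by at most $H^2$ from just before its first step through its last step. By (11), fewer than $H$ of its steps have $d_j>H$. So more than $H$ have $d_j\in\{1,\dots,H\}$. Two of them, say $i<j$, satisfy $d_i=d_j\le H$.

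Restrict $L/U_i$ to the pencil

$$L':\ E(U_j)/E(U_i)\longrightarrow U_j/U_i.$$

Its size is at most $H^2$, and is positive by (11). Its coefficient maps have no common kernel, so

$$\chi_{L'}(0)=\chi_L(U_i)-\chi_L(U_j)=c_i-c_j\le0.$$

Being a restriction of $L/U_i$, it has no nonzero covered vector at level $k_i$.

Suppose $L'$ were not deficient at that level. Then equality would hold throughout (8) for some subspace $U$. That subspace would be covered, so $U=0$. This gives $\operatorname{cor}_{k_i}L'=\chi_{L'}(0)\le0$. Then every target vector would be covered, a contradiction. So $L'$ is deficient at level $k_i$.

Its excess $\rho'$ is at most $\dim\ker L'_0$, and

$$\dim\ker L'_0\le\dim\ker(L/U_i)_0=d_i+\rho_i\le H+\rho_i.$$

Finally, (10) gives $\rho_i\le\rho$ and $i\le2qH+\rho-\rho_i$. Both claimed inequalities follow. ∎

**Lemma 10.** *Let $H$ be a power of two. Let $L$ have size at most $H^2$ and excess $\rho$ at level $k$. If the interval $[\rho+H,k)$ contains at least $\rho+9H$ primes, then $L$ is not deficient at level $k$.*

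*Proof:* We use induction on $H$. A pencil of size at most one is either zero or surjective at every level. Taking $U=0$ or $U=V$ respectively shows that it is not deficient.

Let $H\ge2$, put $H'=H/2$, and suppose $L$ is deficient. Apply Lemma 9 with parameters $4$ and $H'$, with $k_0=k$, and with the given primes in decreasing order. It yields a pencil of size at most $H'^2$ that is deficient at the $i$th of these primes, with

$$\rho'\le\rho+H',\qquad i+\rho'\le\rho+9H'.$$

At least $\rho+18H'-i\ge\rho'+9H'$ smaller primes remain. All are at least $\rho+2H'\ge\rho'+H'$. This contradicts the induction hypothesis. ∎

### E.4 Completing the Proof

Suppose $F$ vanishes at a level $k\ge\kappa(n)$, but $\alpha P_w\beta\ne0$ for some word $w=\sigma_1\cdots\sigma_\ell$. Consider the pencil of size $n+1$ given by

$$L(X)=\begin{pmatrix}I-\sum_\sigma P_\sigma\otimes X_\sigma&\beta\otimes I\\ \alpha\otimes I&0\end{pmatrix}.$$

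Near $X=0$, its upper left block is invertible, with Schur complement $-F(X)$. So at level $k$ it has corank $1$ and excess $0$.

At level $\ell+1$, let $X_\sigma$ have entry $\varepsilon$ in position $(t,t+1)$ whenever $\sigma_t=\sigma$, and zeros elsewhere. The $(1,\ell+1)$ entry of $F(X)$ is then $\varepsilon^\ell\alpha P_w\beta\ne0$. Hence $\operatorname{rk}_{\ell+1}L>n$, so the corank at this level is zero. By (8), $\chi_L(U)\le0$ for all $U$. Thus $L$ is deficient at level $k$.

Let $H$ attain the minimum in (3), and put $q=\lceil(n+1)/H^2\rceil$. Since the excess is zero, Lemma 9 applies with the consecutive levels $k,k-1,\dots,k-2qH$. All of them exceed $\mathfrak p(12H)$. We obtain a pencil of size at most $H^2$ that is deficient at one of these levels, with excess $\rho'\le H$.

At least $10H\ge\rho'+9H$ of the first $12H$ primes are no smaller than $2H\ge\rho'+H$. Lemma 10 says that this pencil is not deficient, a contradiction. ∎
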